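\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\DeclareMathOperator{\inter}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A four-point proof of the Lipschitz lower bound\\ for inexact proximal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous proximal operator is the gradient of a convex potential, and it is often approximated through this potential. Lauga and Vaiter showed that such an approximation cannot be arbitrarily precise if its Lipschitz constant is capped below that of the exact operator. Their proof uses the theorems of Alexandrov and Rademacher. We obtain the same inequality, with the same constant, from four values of the potential and the mean value theorem. No second derivative is involved, the potential need not be convex, and the domain need not be compact. We also examine the length scale in this inequality. It can always be chosen independently of the precision, or of the tolerance on the Lipschitz constant. An interior maximum of the curvature does not make it independent of both, and we give the necessary and sufficient condition for this to happen.
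\end{abstract}

\section{Introduction}
Proximal operators are selections of the subdifferential of a convex potential. This is due to Moreau \cite{moreau} for convex penalties, and to Gribonval and Nikolova \cite{gribonval} in general. Lauga and Vaiter \cite{lauga} recently compared six models of inexact proximal operators. The one theorem they prove, \cite[Theorem 7]{lauga}, deals with the model in which the potential is perturbed, called type (d). This paper gives a short and elementary proof of it.

\paragraph{Context of the paper.} Let $\prox_\phi=\nabla\psi$ have Lipschitz constant $L_\psi$ on a convex set $K\subset\RR^N$. An approximation of type (d) is a gradient $\nabla\psi_\epsilon$, with Lipschitz constant $L_\epsilon$, such that $|\psi_\epsilon-\psi|\leq\epsilon$ on $K$. This models plug-and-play methods in which a potential is learned under a smoothness constraint \cite{hurault}. The cost of such a constraint is expressed in \cite{lauga} by the inequality
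\begin{equation}\label{eq:main}
    L_\psi-\eta<L_\epsilon+\frac{4\epsilon}{t_0^2},
\end{equation}
where $\eta>0$ is an arbitrary tolerance and $t_0>0$ is a suitable length scale.

\paragraph{Related works.} The argument of \cite{lauga}, which is the only earlier proof of this theorem that we know, tests $\psi$ on three aligned points. It first identifies $L_\psi$ with the essential supremum of $\Vert\nabla^2\psi\Vert_{op}$, using Rademacher's theorem. It then selects a sequence of points and eigenvectors of nearly maximal curvature, and returns to function values through Alexandrov's expansion. Hessians could be avoided by invoking the smoothness of functions that are both semiconvex and semiconcave \cite[Theorem 3.1]{krystof}, but the work would then lie in that theorem.

The tools we use are classical. The four-point difference is the one in the textbook proof of the symmetry of second derivatives \cite[Theorem 9.40]{rudin}. The observation that a uniform error $\epsilon$ changes a second difference by at most $4\epsilon$ is used in \cite{lauga}, and underlies the easy half of the comparison between moduli of smoothness and $K$-functionals \cite[Chapter 6]{devore}. Three-point estimates of the distance to functions with bounded second derivative on an interval are studied in \cite{mironenko}. Finally, the qualitative fact that a Lipschitz bound on gradients passes to uniform limits is folklore, and is usually derived from the Arzel\`a--Ascoli theorem.

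\paragraph{Contributions.} We start from the question
\begin{quote}
    \textit{Which values of $\psi$ certify that the Lipschitz constant of $\nabla\psi$ is large?}
\end{quote}
A Lipschitz quotient involves two directions, namely $y-x$ and $\nabla\psi(y)-\nabla\psi(x)$. Three aligned points see only one direction, which is why eigenvectors appear in \cite{lauga}. The four vertices of a parallelogram see both, and with them \eqref{eq:main} follows from the definition of $L_\psi$. This is our first contribution (Theorem \ref{th:main}), and its proof relies on no other result of this paper or of \cite{lauga}.

Our second contribution concerns the last assertion of \cite[Theorem 7]{lauga}, by which $t_0$ stays away from $0$ when the curvature peaks inside $K$. Its meaning depends on which parameters vary, and Table \ref{tab:summary} settles the three possibilities. The first two hold with no hypothesis on the curvature. The third is false under the hypothesis of \cite{lauga}, and we determine exactly when it holds.

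\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
\textbf{One $t_0$ for} & \textbf{Validity} & \textbf{Reference}\\ \hline
all $\epsilon$, with $\eta$ fixed & Always & Th.~\ref{th:main}(i)\\ \hline
all $\eta$, with $\epsilon$ fixed & Always & Th.~\ref{th:main}(ii)\\ \hline
all $\epsilon$ and all $\eta$ & Iff $\nabla\psi(y)-\nabla\psi(x)=L_\psi(y-x)$ for some $x\neq y$ & Props.~\ref{prop:counter}, \ref{prop:uniform}\\ \hline
\end{tabular}
\caption{\label{tab:summary}Uniformity of $t_0$ in \eqref{eq:main}, for $\psi$ convex and $K$ compact, under Assumption \ref{ass:least}.}
\end{table}

\paragraph{Notations.} The set $K\subset\RR^N$ is convex, with interior $\inter K$ and boundary $\partial K$. We write $q=\frac12\Vert\cdot\Vert^2$. For $L\geq0$, a function is \emph{$L$-smooth on $K$} if it is differentiable at each point of $K$ and its gradient is $L$-Lipschitz on $K$. Asking for this locally on $K$, with the same $L$, is equivalent, as one sees by subdividing segments.

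\section{Optimization background}
This section fixes the class of approximations and recalls the statement to be proved.

\begin{definition}{\textbf{Approximant.}}
Let $\epsilon>0$ and $L_\epsilon\geq0$. An $(\epsilon,L_\epsilon)$-approximant of $\psi$ is a function $\psi_\epsilon$ that is $L_\epsilon$-smooth on $K$ and satisfies $\sup_K|\psi_\epsilon-\psi|\leq\epsilon$.
\end{definition}

\begin{definition}{\textbf{Interior maximal curvature \cite{lauga}.}}
A function $\psi$ that is $L_\psi$-smooth on $K$ has interior maximal curvature if there is $\delta>0$ with the following property. For each $\eta>0$, the Hessian of $\psi$ exists at some $x\in K$ with $\mathrm{dist}(x,\partial K)>\delta$ and $\Vert\nabla^2\psi(x)\Vert_{op}>L_\psi-\eta$.
\end{definition}

\begin{theorem}{\cite[Theorem 7]{lauga}.}\label{th:source}
Fix a compact convex set $K$, a convex $C^{1,1}$ function $\psi$ that is $L_\psi$-smooth on $K$, and an $(\epsilon,L_\epsilon)$-approximant of $\psi$. To each $\eta>0$ corresponds some $t_0>0$ satisfying \eqref{eq:main}. If $\psi$ has interior maximal curvature, $t_0$ can be kept away from $0$.
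\end{theorem}

In this formulation $t_0$ may depend on $\epsilon$. To rule out arbitrary precision, which is the purpose of the theorem in \cite{lauga}, one needs a $t_0$ that does not. We prove this stronger form under the following conventions, both of which are implicit in the proof given there.

\begin{assumption}\label{ass:least}
The set $K$ has nonempty interior, and $L_\psi$ is the least Lipschitz constant of $\nabla\psi$ on $K$.
\end{assumption}

\section{Approximations of type (d)}
We prove the lower bound first, and discuss the scale $t_0$ afterwards.

\subsection{Lipschitz continuity of the approximation}

\begin{theorem}\label{th:main}
Let $K\subset\RR^N$ be convex and let $\psi$ be $L_\psi$-smooth on $K$.
\begin{enumerate}[label=(\roman*)]
    \item Suppose that Assumption \ref{ass:least} holds and let $\eta>0$. There is $t_0>0$, depending only on $\psi$, $K$ and $\eta$, such that \eqref{eq:main} holds for every $\epsilon>0$ and every $(\epsilon,L_\epsilon)$-approximant of $\psi$.
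    \item Let $\epsilon>0$. There is $t_0>0$, depending only on $L_\psi$ and $\epsilon$, such that \eqref{eq:main} holds for every $\eta>0$ and every $(\epsilon,L_\epsilon)$-approximant of $\psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The constant $L_\psi$ is minimal, $\nabla\psi$ is continuous on $K$, and $\inter K$ is dense in $K$. Hence there are distinct $x,y\in\inter K$ and a unit vector $u$ with
\begin{equation*}
    \langle\nabla\psi(y)-\nabla\psi(x),u\rangle>(L_\psi-\eta)\Vert y-x\Vert.
\end{equation*}
The left-hand side is the derivative at $0$ of $F(r)=\psi(y+ru)-\psi(x+ru)$. We can thus fix $s>0$ so small that $x+su$ and $y+su$ lie in $K$ and
\begin{equation}\label{eq:lower}
    F(s)-F(0)>(L_\psi-\eta)\,s\Vert y-x\Vert.
\end{equation}
Set $t_0^2=s\Vert y-x\Vert$. Now take any approximant $\psi_\epsilon$ and let $F_\epsilon(r)=\psi_\epsilon(y+ru)-\psi_\epsilon(x+ru)$. On $[0,s]$ we have $|F-F_\epsilon|\leq2\epsilon$ and $F_\epsilon'(r)=\langle\nabla\psi_\epsilon(y+ru)-\nabla\psi_\epsilon(x+ru),u\rangle\leq L_\epsilon\Vert y-x\Vert$. By the mean value theorem,
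\begin{equation}\label{eq:upper}
    F(s)-F(0)\leq F_\epsilon(s)-F_\epsilon(0)+4\epsilon\leq L_\epsilon\,s\Vert y-x\Vert+4\epsilon.
\end{equation}
Combining \eqref{eq:lower} with \eqref{eq:upper} and dividing by $t_0^2$ gives \eqref{eq:main}.

(ii) Since $L_\epsilon\geq0$, any $t_0>0$ with $L_\psi t_0^2\leq4\epsilon$ works.
\end{proof}

With its quantifiers read literally, Theorem \ref{th:source} already follows from the trivial part (ii), last assertion included. The substance is in part (i), where $t_0$ stays fixed as $\epsilon\to0$, wherever the curvature peaks. For instance, under a constraint $L_\epsilon\leq L'<L_\psi$, the choice $\eta=(L_\psi-L')/2$ gives
\begin{equation*}
    \epsilon>\frac{(L_\psi-L')\,t_0^2}{8},
\end{equation*}
a positive lower bound on the error that is common to all such approximants.

\begin{remark}
Convexity of $\psi$ was not used. The function $x+\epsilon\cos(x/\epsilon)$ of \cite[Remark 1]{lauga} does not contradict this: it changes with $\epsilon$, and $t_0$ depends on $\psi$.
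\end{remark}

\begin{remark}
Part (i) needs both halves of Assumption \ref{ass:least}. If $L_\psi$ is not minimal, it fails for $\psi_\epsilon=\psi$. On $K=[0,1]\times\{0\}$, the functions $\psi=\frac12(x_1+x_2)^2$ and $\psi_\epsilon=\frac12x_1^2$ coincide, while the least constants are $L_\psi=\sqrt2$ and $L_\epsilon=1$.
\end{remark}

\subsection{Uniformity of the scale}
One may also read the last assertion of Theorem \ref{th:source} as providing a single $t_0$ for all $\eta$ and all $\epsilon$ at once. The proof in \cite{lauga} suggests this reading, since it ends with the bound $t_0\geq\delta$. In this sense the assertion is false.

\begin{proposition}\label{prop:counter}
Let $K=[-1,1]$ and let $\psi\in C^2(\RR)$ satisfy $\psi''(x)=\max(1-|x|,0)$. Then $\psi$ is convex and $C^{1,1}$, Assumption \ref{ass:least} holds with $L_\psi=1$, and $\psi$ has interior maximal curvature. Yet for each $\eta\in(0,1/2)$ there is a convex approximant for which \eqref{eq:main} forces $t_0^2<8\eta$.
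\end{proposition}
\begin{proof}
The claims on $\psi$ follow from $0\leq\psi''\leq1=\psi''(0)$. Define $\psi_\epsilon$ by $\psi_\epsilon''=\min(\psi'',1-2\eta)$, with the same value and derivative as $\psi$ at $0$. Then $(\psi-\psi_\epsilon)''(x)=\max(2\eta-|x|,0)$. Integrating from $0$ gives $|\psi'-\psi_\epsilon'|\leq2\eta^2$, and then $|\psi-\psi_\epsilon|\leq2\eta^2$ on $K$. With $\epsilon=2\eta^2$ and $L_\epsilon=1-2\eta$, inequality \eqref{eq:main} reads $\eta<8\eta^2/t_0^2$.
\end{proof}

The step size in \cite{lauga} must keep the test points in $K$, and it must also make the second-order expansion accurate. The distance to the boundary controls only the first requirement. What decides uniformity is whether the maximal curvature is sustained along a segment.

\begin{proposition}\label{prop:uniform}
Let $K$ be compact and convex, let $\psi$ be convex and $L_\psi$-smooth on $K$, and suppose that Assumption \ref{ass:least} holds. The following are equivalent:
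\begin{enumerate}[label=(\alph*)]
    \item a single $t_0>0$ satisfies \eqref{eq:main} for all $\eta>0$, all $\epsilon>0$ and all $(\epsilon,L_\epsilon)$-approximants;
    \item there are distinct $x,y\in K$ with $\nabla\psi(y)-\nabla\psi(x)=L_\psi(y-x)$.
\end{enumerate}
When (b) holds, one can take $t_0=\Vert y-x\Vert/2$.
\end{proposition}
\begin{proof}
The function $w=L_\psi q-\psi$ has a monotone gradient on $K$, so it is convex there. Under (b) we have $\nabla w(x)=\nabla w(y)$, hence $w$ is affine on $[x,y]$. With $m=(x+y)/2$ and $t_0=\Vert y-x\Vert/2$, this gives
\begin{equation*}
    \psi(y)-2\psi(m)+\psi(x)=L_\psi t_0^2.
\end{equation*}
Inequality \eqref{eq:upper} only requires its four points to lie in $K$. Applied to the pair $(x,m)$, with $u=(y-x)/\Vert y-x\Vert$ and $s=t_0$, it yields $L_\psi t_0^2\leq L_\epsilon t_0^2+4\epsilon$, whence (a). The converse is proved in Appendix \ref{app:converse}.
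\end{proof}

\begin{remark}
The three examples of \cite[Remark 2]{lauga} satisfy (b), so they do admit a fully uniform $t_0$. For the squared $\ell_2$-norm, the proximal operator is a multiple of the identity and any pair works. For the $\ell_1$- and $\ell_2$-norms, either the proximal operator vanishes on $K$ and $L_\psi=0$, or it is nonzero at some $x\in\inter K$. In the second case it acts as a translation on a short segment through $x$, directed along an active coordinate for $\ell_1$ and radially for $\ell_2$. As it is nonexpansive, (b) holds with $L_\psi=1$.
\end{remark}

\section{Conclusion}
The Lipschitz lower bound of Lauga and Vaiter follows from comparing the exact and approximate potentials at the vertices of one parallelogram, chosen before the approximation is known. Capping the Lipschitz constant below $L_\psi$ therefore always leaves a positive error, whether the curvature peaks inside $K$ or on its boundary. For convex potentials on compact sets, this error is at least proportional to the gap $L_\psi-L_\epsilon$ exactly when the maximal curvature is sustained along a segment.

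\appendix
\section{Additional results}
\subsection{Necessity of the segment condition}\label{app:converse}
This appendix completes Proposition \ref{prop:uniform}, and plays no role in Theorems \ref{th:source} and \ref{th:main}. It uses one known fact \cite[Theorem 3.1]{krystof}: \emph{if $M\geq0$ and both $Mq-f$ and $Mq+f$ are convex on an open convex set $G\subset\RR^N$, then $f$ is $M$-smooth on $G$.}

\begin{proof}[Proof of (a)$\Rightarrow$(b) in Proposition \ref{prop:uniform}]
Suppose that (b) fails, so that in particular $L_\psi>0$. Let $w=L_\psi q-\psi$. For distinct $x,y\in K$ we have $\langle\nabla\psi(y)-\nabla\psi(x),y-x\rangle\leq L_\psi\Vert y-x\Vert^2$, and equality would give (b) by the equality case of the Cauchy--Schwarz inequality. Thus $w$ is strictly convex on $K$, and the continuous function
\begin{equation*}
    D(x,z)=w(x)-w(z)-\langle\nabla w(z),x-z\rangle
\end{equation*}
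is positive on $K\times K$ off the diagonal.

Fix $r>0$. The pairs $(x,z)\in K\times K$ with $q(x-z)\geq r$ form a compact set, so there is $A>0$ such that $AD(x,z)\geq q(x-z)-r$ on all of $K\times K$. Let $v=Aw-q$ and $\ell_z(x)=v(z)+\langle\nabla v(z),x-z\rangle$. Then
\begin{equation*}
    (\forall x,z\in K),\quad v(x)-\ell_z(x)=AD(x,z)-q(x-z)\geq-r.
\end{equation*}
Since $\ell_z(z)=v(z)$, the relatively open sets $\{x\in K\mid\ell_z(x)>v(x)-r\}$ cover $K$. A finite subcover gives $z_1,\dots,z_n$ with $|\max_i\ell_{z_i}-v|\leq r$ on $K$. The function
\begin{equation*}
    c=\frac rn\log\sum_{i=1}^n\exp\Big(\frac nr\,\ell_{z_i}\Big)
\end{equation*}
is convex, $C^\infty$, and within $r$ of $\max_i\ell_{z_i}$. Hence $|v-c|\leq2r$ on $K$, and $Cq-c$ is convex on $K$ for some $C\geq0$.

Set $\tau=\min\{1/A,\,L_\psi/(C+2)\}$, $M=L_\psi-\tau$ and $f=\psi+\tau(v-c)$. Both
\begin{align*}
    Mq-f&=(1-\tau A)\,w+\tau c,\\
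    Mq+f&=(1-\tau A)\,\psi+\tau(Cq-c)+\big(L_\psi-(C+2)\tau+\tau AL_\psi\big)\,q
\end{align*}
are nonnegative combinations of functions that are convex on $K$. So $f$ is $M$-smooth on $\inter K$, and on $K$ by continuity of $\nabla f$. It is therefore a $(2r\tau,L_\psi-\tau)$-approximant of $\psi$. If $t_0$ were as in (a), letting $\eta\to0$ in \eqref{eq:main} would give $\tau\leq8r\tau/t_0^2$, that is, $t_0^2\leq8r$. As $r>0$ is arbitrary, (a) fails.
\end{proof}

\end{document}
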